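\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{examples}[lemma]{Examples}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\Aa}{{\mathcal A}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Ff}{{\mathcal F}}
\newcommand{\Gg}{{\mathcal G}}
\newcommand{\Hh}{{\mathcal H}}
\newcommand{\Kk}{{\mathcal K}}
\newcommand{\Pp}{{\mathcal P}}
\newcommand{\Ss}{{\mathcal S}}
\newcommand{\Xx}{{\mathcal X}}
\newcommand{\Yy}{{\mathcal Y}}
\newcommand{\Zz}{{\mathcal Z}}
\newcommand{\eps}{{\varepsilon}}
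\newcommand{\rr}{{\mathfrak r}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A Donsker theorem for supervised learning]{A Donsker theorem for supervised learning with probabilistic morphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In L\^e's generative model of supervised learning, a predictor is a probabilistic morphism. A correct loss function is the distance between the unknown joint law $\mu$ and the law obtained when the predictor labels the true inputs. We determine the exact asymptotics of this loss. Let the distance be given by a bounded class $\Ff$ of tests that is Donsker uniformly on tight sets, such as a VC class or the unit ball of the Hilbert space of a bounded continuous kernel. We construct a learning algorithm whose error is, for \emph{every} $\mu$, asymptotically linear in $\ell^\infty(\Ff)$ with influence function $f-\E(f|x)$. It attains the H\'ajek--Le Cam bound of a statistician who knows the law of the inputs exactly, and it needs no smoothness, no dominating measure and no unlabeled data. For countable label spaces we give a necessary and sufficient condition for such an algorithm to exist. We also show that the Donsker property at $\mu$ alone is compatible with arbitrarily slow learning.
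\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{The asymptotic value of a correct loss function}
Let $S_n=(z_1,\dots,z_n)$, $z_i=(x_i,y_i)$, be an i.i.d.\ sample from an unknown probability measure $\mu$ on $\Xx\times\Yy$. A learner must approximate the supervisor operator $\mu_{\Yy|\Xx}$ by a probabilistic morphism (Markov kernel) $h:\Xx\leadsto\Yy$. If $h$ labels inputs drawn from the marginal $\mu_\Xx$, the resulting pairs have law $(\Gamma_h)_*\mu_\Xx$, where $\Gamma_h$ is the graph of $h$. The supervisor is the essentially unique solution of $(\Gamma_h)_*\mu_\Xx=\mu$ \cite[Theorem 2.22]{Le}. Hence every measure-determining class $\Ff$ of test functions gives a correct loss function in the sense of \cite[Definition 3.3]{Le}:
\begin{equation}\label{eq:loss}
R^\Ff(h,\mu):=\sup_{f\in\Ff}\Big|\int f\,d(\Gamma_h)_*\mu_\Xx-\int f\,d\mu\Big|.
\end{equation}
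The kernel loss of \cite[Theorem 6.5]{Le} has this form. So does the uniform residual of Vapnik's integral equations for conditional probability \cite[(1.20), (1.21)]{Vapnik}.

If $\Xx$ is a point, the learner can output the empirical measure. Donsker's theorem then gives the limit law of the loss, and the H\'ajek--Le Cam theory says that this law is optimal. We ask for the corresponding theorem when $\Xx$ is arbitrary.

A lower bound is easy to name. A statistician who is told $\mu_\Xx$ must still pay for the noise in the labels, so the best possible limit is the Gaussian process $W_\mu$ with covariance
\begin{equation}\label{eq:cov}
\E\,W_\mu(f)W_\mu(g)=\int_\Xx {\rm Cov}_\mu(f,g\,|\,x)\,d\mu_\Xx(x).
\end{equation}
There are reasons to doubt that a learner can reach it. Without assumptions, any predictor may approach $\mu_{\Yy|\Xx}$ arbitrarily slowly \cite[Theorem 7.2]{DGL}. Its errors would have to cancel up to $o(n^{-1/2})$, against infinitely many tests at once, under a marginal which the learner knows only up to order $n^{-1/2}$. We prove that the bound can nevertheless be attained.

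\subsection{Previous works}

1. L\^e \cite[Theorem 6.5]{Le} used Vapnik--Stefanyuk regularization to prove consistency for the kernel loss, and also in a uniform metric. She assumes that $\Xx$ and $\Yy$ are compact, that $\mu_\Xx$ has full support and that $\mu_{\Yy|\Xx}$ is Lipschitz. No rate is given.

2. Smallness of \eqref{eq:loss} is known in computer science as multiaccuracy, or no-access outcome indistinguishability \cite{HKRR,DKRRY}. For binary labels, Hu, Peale and Reingold \cite{HPR} described its sample complexity, up to powers of the accuracy, by the fat-shattering dimension. Casacuberta et al.\ \cite{CGKRST} showed that it is polynomially equivalent to agnostic learning. Farina and Perdomo \cite{FP} obtained the order $n^{-1/2}$ for kernel tests, even online, when the labels are finite or are tested through finitely many moments. These works bound the order of the error. They do not identify its limit law or the optimal constant.

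3. Bickel and Ritov \cite{BR} asked for nonparametric estimators that are efficient for many functionals at once. For densities, Gin\'e and Nickl \cite{GN} gave uniform central limit theorems under smoothness conditions. Targeted and kernel-debiased plug-in estimators \cite{LG,CMGM} treat many functionals simultaneously, under conditions on the complexity and convergence of the fitted model. The covariance \eqref{eq:cov} is familiar from semi-supervised and prediction-powered inference \cite{ZBC,ABFJZ}, where unlabeled data are available and each functional receives its own correction.

4. Our algorithm borrows several known devices. Its target is the augmented estimator of Robins, Rotnitzky and Zhao \cite{RRZ}, with rotation of subsamples as in \cite{Schick}. Predicting by solving a finite problem that contains the test point goes back to transduction \cite{Vapnik} and the one-inclusion algorithm \cite{HLW}; for linear programs see \cite{KRTV}. Averaging over subsamples is a form of bagging \cite{Breiman}.

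\subsection{Main contributions}

1. \emph{A Donsker theorem for the supervisor operator.} We construct an algorithm whose error, multiplied by $\sqrt n$, converges to $W_\mu$ (Theorem \ref{thm:main}). The hypothesis does not involve $\mu_{\Yy|\Xx}$. For VC classes and bounded continuous kernels it holds for every $\mu$.

2. \emph{An identity between two loss functions.} For Gaussian and similar product kernels, $n$ times the mean square of the kernel loss \eqref{eq:loss} converges to the Bayes risk of the instantaneous loss $L^K$ of \cite{Le} (Corollary \ref{cor:kernel}). Efficiency can also be combined with the rate of a given nonparametric estimator (Corollary \ref{cor:plug}).

3. \emph{A characterization.} For countable $\Yy$ and any marginal $\nu$, efficient learning of all supervisors over $\nu$ is possible if and only if $\Ff$, modulo functions of $x$, is Donsker for every law with marginal $\nu$. Knowing $\nu$ makes no difference (Theorem \ref{thm:count}).

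4. \emph{A separation.} The Donsker property at $\mu$ alone gives no rate of learning at all (Theorem \ref{thm:slow}).

\subsection{Organization of this article}
Section \ref{sec:classes} introduces the classes of tests. Section \ref{sec:main} contains the main theorem, the algorithm, the proof and two applications. Section \ref{sec:count} treats countable label spaces. Section \ref{sec:disc} discusses the results and what remains open.

\section{Compactly Donsker classes}\label{sec:classes}
In this section we recall some facts on empirical processes and introduce the hypothesis of the main theorem (Definition \ref{def:cd}).

\subsection{Notation, conventions, and preliminaries}\

$\bullet$ $\Xx$ and $\Yy$ are Polish spaces and $\Zz=\Xx\times\Yy$. We write $\sigma f=\int f\,d\sigma$ and $\|\sigma\|_\Gg=\sup_{g\in\Gg}|\sigma g|$. For $\nu\in\Pp(\Xx)$, the set of probability measures on $\Zz$ with $\Xx$-marginal $\nu$ is denoted by $\Pp_\nu$.

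$\bullet$ A probabilistic morphism is a universally measurable map $h:\Xx\to\Pp(\Yy)$. We put $hf(x)=\int f(x,y)\,dh(y|x)$, so that $((\Gamma_h)_*\nu)f=\nu(hf)$. Likewise $vf(x)=\int f(x,y)\,dv(y)$ for $v\in\Pp(\Yy)$. A learning algorithm maps samples to probabilistic morphisms.

$\bullet$ Given $\mu\in\Pp(\Zz)$, we fix a Borel version of $\mu_{\Yy|\Xx}$ and set
$$\bar f:=\mu_{\Yy|\Xx}f,\qquad \phi_f(x,y):=f(x,y)-\bar f(x).$$

$\bullet$ All classes of functions are countable and uniformly bounded, and $\Ff$ consists of Borel functions $\Zz\to[-1,1]$. Adding pointwise limits of sequences to $\Ff$ does not change $\|\cdot\|_\Ff$, so the usual uncountable classes are covered.

$\bullet$ The empirical measure of a sample $S$ is $\mu_S$, and that of its inputs is $\nu_S$. If $\rho_k$ is the empirical measure of $k$ independent points with law $\rho$, then $\bG_k=\sqrt k(\rho_k-\rho)$. A class $\Gg$ is $\rho$-Donsker if $\bG_k$ converges in law in $\ell^\infty(\Gg)$ to a tight limit \cite{VW}.

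$\bullet$ For a measure $\sigma$ of total mass at most one, let
$$\rr_k(\sigma,\Gg):=\E\sup_{g\in\Gg}\Big|\frac1{\sqrt k}\sum_{i=1}^k\epsilon_i\,g(z_i)\Big|.$$
Here the $\epsilon_i$ are independent signs and the $z_i$ are independent with law $\sigma$. Missing mass is placed at an extra point where all functions vanish.

$\bullet$ For a partition $\pi$ of $\Gg$, let $\Gg_\pi$ be the class of differences $g-g'$ with $g,g'$ in the same cell.

\medskip
We use the following standard facts; see \cite[Chapters 4, 6, 14]{LT} and \cite[\S\S1.5, 2.3]{VW}.

\begin{enumerate}
\item[(R1)] \emph{Symmetrization and contraction.} We have $\E\|\bG_k\|_\Gg\le2\rr_k(\rho,\Gg)$. Replacing each $g$ by $|g|$ multiplies $\rr_k$ by at most $2$, and replacing it by $sg$ multiplies $\rr_k$ by at most $\|s\|_\infty$. Deleting summands, independently of the signs, does not increase the expected supremum. Thus $\rr_k(\sigma,\Gg)$ is monotone in $\sigma$. It is also subadditive in $\sigma$.
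\item[(R2)] \emph{Jensen's inequality.} Replacing each $g$ by its conditional expectation with respect to a fixed $\sigma$-algebra does not increase $\rr_k$. In particular, $\rr_k(\nu,\{hg:g\in\Gg\})\le\rr_k((\Gamma_h)_*\nu,\Gg)$.
\item[(R3)] \emph{Bounded differences} \cite[Theorem 9.2]{DGL}. If $|g|\le b$ on $\Gg$, then $(\E\|\bG_k\|_\Gg^4)^{1/4}\le\E\|\bG_k\|_\Gg+2b$.
\item[(R4)] \emph{Donsker criterion.} $\Gg$ is $\rho$-Donsker if and only if for every $\eps>0$ there is a finite partition $\pi$ with $\limsup_k\rr_k(\rho,\Gg_\pi)\le\eps$. In that case $\Gg$ is totally bounded in $L^1(\rho)$ and $\sup_k\rr_k(\rho,\Gg)<\infty$.
\end{enumerate}

\begin{lemma}\label{lem:dom}
(1) If $\sigma\le M\lambda$ with $M\in\N^+$, then $\rr_k(\sigma,\Gg)\le2\sqrt M\,\rr_{Mk}(\lambda,\Gg)$. In particular, a $\lambda$-Donsker class is $\rho$-Donsker for every probability measure $\rho\le M\lambda$.

(2) If $\Ff$ is $\rho$-Donsker for every $\rho\in\Pp_\nu$, then
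$$B:=\sup_{k}\sup_{\rho\in\Pp_\nu}\rr_k(\rho,\Ff)<\infty.$$
\end{lemma}

\begin{proof}
(1) By monotonicity, $\rr_{Mk}(\lambda,\Gg)\ge\rr_{Mk}(\sigma/M,\Gg)$. A sample of size $Mk$ from $\sigma/M$ contains a binomial number of draws from $\sigma$, with mean $k$. A binomial variable with integer mean is at least its mean with probability at least $1/2$. Deleting summands gives $\sqrt{Mk}\,\rr_{Mk}(\sigma/M,\Gg)\ge\frac12\sqrt k\,\rr_k(\sigma,\Gg)$. The second assertion follows from (R4).

(2) Otherwise there are $\rho_j\in\Pp_\nu$ and $k_j$ with $\rr_{k_j}(\rho_j,\Ff)\ge2^j$. Let $\lambda=\sum_{j\ge1}2^{-j}\rho_j\in\Pp_\nu$. By (1), $\rr_{2^jk_j}(\lambda,\Ff)\ge2^{j/2-1}$, which contradicts (R4).
\end{proof}

\subsection{Definition and examples}

\begin{definition}\label{def:cd}
The class $\Ff$ is \emph{compactly Donsker over} $\nu\in\Pp(\Xx)$ if for every tight set $\Kk\subset\Pp_\nu$ and every $\eps>0$ there are $D,k_0\in\N^+$ with the following property. For each $\rho\in\Kk$ there is a partition $\pi$ of $\Ff$ into at most $D$ cells such that $\rr_k(\rho,\Ff_\pi)\le\eps$ for all $k\ge k_0$.
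\end{definition}

This is criterion (R4), required uniformly on tight subsets of $\Pp_\nu$. In particular it implies the hypothesis of Lemma \ref{lem:dom}(2).

\begin{examples}\label{ex:cd}
The following classes are compactly Donsker over every $\nu$.

(1) Uniform Donsker classes \cite{GZ}, for which the property holds with $\Kk=\Pp(\Zz)$. They include VC classes and all classes with a finite uniform entropy integral \cite[Theorem 2.8.3]{VW}. The indicators of orthants, which give Vapnik's equations, are an example.

(2) A countable dense subset of the unit ball of $\Hh(K)$, where $K$ is a continuous positive definite symmetric (PDS) kernel on $\Zz$ with $K(z,z)\le1$. Indeed, let $\Kk$ be tight. Since $z\mapsto K_z$ is continuous, there is an orthogonal projection $\Pi$ of finite rank with $\int\|K_z-\Pi K_z\|^2d\rho\le\eps^2$ for all $\rho\in\Kk$. Choose a finite partition $\pi$ such that $\|\Pi g\|\le\eps$ for $g\in\Ff_\pi$. Write $g(z)=\langle\Pi g,K_z\rangle+\langle g,K_z-\Pi K_z\rangle$. The Cauchy--Schwarz inequality gives $\rr_k(\rho,\Ff_\pi)\le3\eps$ for all $k$.
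\end{examples}

\section{An efficient learning algorithm}\label{sec:main}
In this section we state the main theorem, construct the algorithm and prove its efficiency. We then give two applications.

\subsection{Statement of the result}

\begin{definition}\label{def:eff}
A learning algorithm $A$ is \emph{efficient at} $\mu$, with respect to $\Ff$, if the signed measures $E_n=\sqrt n\,\big((\Gamma_{A(S_n)})_*\mu_\Xx-\mu\big)$ converge in law in $\ell^\infty(\Ff)$ to a tight limit, and
\begin{equation}\label{eq:lin}
\sup_{f\in\Ff}\Big|E_nf-\frac1{\sqrt n}\sum_{i=1}^n\phi_f(z_i)\Big|\longrightarrow0
\end{equation}
in outer probability. The limit is then the process $W_\mu$ of \eqref{eq:cov}.
\end{definition}

\begin{theorem}\label{thm:main}
For every class $\Ff$ there is a learning algorithm $A_\Ff$ such that the following holds for every $\mu\in\Pp(\Xx\times\Yy)$ for which $\Ff$ is compactly Donsker over $\mu_\Xx$.

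(1) $A_\Ff$ is efficient at $\mu$, and \eqref{eq:lin} holds in $L^3$. In particular,
\begin{equation}\label{eq:const}
\lim_{n\to\infty}n\,\E\,R^\Ff(A_\Ff(S_n),\mu)^2=\E\sup_{f\in\Ff}|W_\mu(f)|^2 .
\end{equation}

(2) $A_\Ff(S_n)(x)$ converges weakly to $\mu_{\Yy|\Xx}(x)$, in probability with respect to $\mu^n\otimes\mu_\Xx$.
\end{theorem}

\begin{remark}\label{rem:main}
(1) \emph{The limit is optimal, even if $\mu_\Xx$ is known.} For bounded $s$ with $\bar s=0$, the measures $\mu_{n,s}=(1+s/\sqrt n)\mu$ have marginal $\mu_\Xx$. Since $\mu(fs)=\mu(\phi_fs)$ and $\phi_f$ is itself such a direction, $\phi_f$ is the efficient influence function of $\mu f$ in this submodel. Apply the local asymptotic minimax theorem \cite[Theorem 25.21]{vdV} to finite subsets of $\Ff$. For all estimators $T_n$ of the joint law it gives
$$\sup_{I\ {\rm finite}}\ \liminf_{n\to\infty}\ \max_{s\in I}\ n\,\E_{\mu_{n,s}}\|T_n-\mu_{n,s}\|_\Ff^2\ \ge\ \E\sup_{f\in\Ff}|W_\mu(f)|^2 .$$
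Equality holds for $T_n=(\Gamma_{A_\Ff(S_n)})_*\mu_\Xx$. Indeed, the likelihood ratios $d\mu_{n,s}^n/d\mu^n$ are bounded in $L^3$, so by H\"older's inequality \eqref{eq:lin} holds in $L^2(\mu^n_{n,s})$. Le Cam's third lemma and (R3) take care of the linear term.

(2) If the label is an arbitrary Borel function of the input, then $W_\mu=0$ and the loss is $o(n^{-1/2})$.

(3) \emph{The algorithm has to depend on $\Ff$.} Let $\Xx=\R$ and $\Yy=\{0,1\}$, and fix any measurable algorithm. By \cite[Theorem 7.2]{DGL} there is a $\mu$ with deterministic labels for which its expected classification error is not $O(n^{-1/2})$. The measures $\E E_n$ are then unbounded in total variation. By the uniform boundedness principle, $\E|E_nf|$ is unbounded for a single bounded $f$.
\end{remark}

\subsection{Construction of the algorithm}\label{subs:alg}
We fix two auxiliary objects.

$\bullet$ A sequence $\Aa_N$ of successively finer finite Borel partitions of $\Xx$ which generate the Borel $\sigma$-algebra, with $|\Aa_N|\le1+\log N$.

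$\bullet$ A family $\Cc=\{c_1,c_2,\dots\}\subset C_b(\Yy)$ which determines weak convergence, scaled so that $|c_j|\le2^{-j}$. We regard the $c_j$ as functions on $\Zz$. By (R4), $\Cc$ is Donsker for every measure.

Let $n\ge3$ and let $N=2m-1$ be the largest odd number with $3N\le n$. Split the first $3N$ observations into blocks $S^0,S^1,S^2$ of size $N$.

\smallskip
\emph{Step 1: a pilot.} For $f\in\Ff\cup\Cc$ and $x\in A\in\Aa_N$, let $\hat f(x)$ be the average of $f$ over the points of $S^0$ whose input lies in $A$. If there are none, let $\hat f(x)=0$.

\smallskip
\emph{Step 2: labeling $m$ given inputs.} For $t\in\Xx^m$ and $v\in\Pp(\Yy)^m$ put
\begin{align}\label{eq:Q}
Q(t,v):={}&\sqrt m\,\sup_{f\in\Ff}\Big|\frac1m\sum_{i=1}^m\big(v_if(t_i)-\hat f(t_i)\big)-\mu_{S^1}(f-\hat f)\Big|\\
&+\sup_{f\in\Ff\cup\Cc}\frac1m\sum_{i=1}^m\big|v_if(t_i)-\hat f(t_i)\big| .\nonumber
\end{align}
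This is a nonnegative Borel function of $(S^0,S^1,t,v)$. For every $\eta>0$, such a function has an $\eta$-minimizer in $v$ that is universally measurable in the other variables \cite[Proposition 7.50]{BS}. Let $w(t)$ be one with $\eta=1/m$.

The function $Q$ is convex in $v$ and invariant under simultaneous permutations of $t$ and $v$. Hence the average $v(t):=\frac1{m!}\sum_\tau\tau^{-1}w(\tau t)$ over all permutations satisfies
\begin{equation}\label{eq:min}
Q(t,v(t))\le\inf_vQ(t,v)+1/m .
\end{equation}
Since $v(t)$ is equivariant, $v_i(t)=q(t_{-i},t_i)$ for a map $q:\Xx^{m-1}\times\Xx\to\Pp(\Yy)$ that is symmetric in its first $m-1$ arguments. Here $t_{-i}$ is $t$ without its $i$-th entry.

\smallskip
\emph{Step 3: labeling a new input.} Denote the inputs of $S^2$ by $x_1,\dots,x_N$. For $U\subset\{1,\dots,N\}$ with $|U|=m-1$, let $h_U(x):=q(x_U,x)$. Put
$$h:=\avg_{|U|=m-1}h_U ,$$
where $\avg$ denotes the arithmetic mean.

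\smallskip
\emph{Step 4: rotation.} $A_\Ff(S_n)$ is the mean of the three morphisms $h$ obtained by permuting the blocks cyclically.

\begin{remark}
Drawing a label from $A_\Ff(S_n)(x)$ requires solving only one convex program, for a randomly chosen rotation, subset and ordering. If $\Yy$ is countable and discrete, or $\Ff$ is as in Example \ref{ex:cd}(2), then $Q$ is continuous in $v$. In these cases $w(t)$ can be chosen from a countable dense set, and the algorithm is Borel.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
Fix $\mu$ as in the theorem, write $\nu=\mu_\Xx$, and let $B$ be the constant of Lemma \ref{lem:dom}(2). The proof has three parts. First, the pilot can be replaced by the true conditional expectation (Lemma \ref{lem:pilot}). Second, both terms of $Q$ can be made small at the same time (Lemma \ref{lem:tilt}). Third, these two estimates pass from the given inputs to $\nu$, and the second one removes the error of order $n^{-1/2}$ that this passage would add to the first.

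\begin{lemma}\label{lem:pilot}
Let $\Gg$ be $\Ff$ or $\Cc$. Let $\nu_k$ and $\bG_k$ be formed from $k=k(N)\to\infty$ points with law $\nu$, independent of $S^0$. Then $\sup_{g\in\Gg}|\bG_k(\hat g-\bar g)|$ and $\sup_{g\in\Gg}\nu_k|\hat g-\bar g|$ are bounded in $L^4$ and tend to $0$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\bar g_N=\E_\nu(\bar g\,|\,\Aa_N)$. We treat $\hat g-\bar g_N$ and $d_g:=\bar g_N-\bar g$ separately.

The function $\hat g-\bar g_N$ is constant on each cell $A$. Let $e_A\le2$ be the supremum over $g$ of its absolute value there. On $A$ we have
$$\nu(A)(\hat g-\bar g_N)=\big(\nu(A)-\nu_{S^0}(A)\big)\,\hat g+(\mu_{S^0}-\mu)(g1_{A\times\Yy}).$$
By (R1) and (R4), $\nu(A)\,\E e_A\le CN^{-1/2}$, with $C$ independent of $A$ and $N$. Hence $\E\sup_g\nu_k|\hat g-\bar g_N|\le C|\Aa_N|N^{-1/2}\to0$. Next, $\E(\bG_k1_A)^4\le4\nu(A)$ and $\E e_A^4\le8\,\E e_A$. By independence, the right side of
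$$\sup_g|\bG_k(\hat g-\bar g_N)|\le\sum_{A\in\Aa_N}|\bG_k1_A|\,e_A$$
has $L^4$-norm at most $|\Aa_N|(32C)^{1/4}N^{-1/8}$, which tends to $0$.

For each $g$, $d_g\to0$ in $L^2(\nu)$ by martingale convergence. Since $\nu|d_g-d_{g'}|\le2\mu|g-g'|$ and $\Gg$ is totally bounded in $L^1(\mu)$, we get $\sup_g\nu|d_g|\to0$. Let $\pi$ be a finite partition of $\Gg$, with one representative $g_a$ in each cell. Both $\bar g_N$ and $\bar g$ are conditional expectations of $g$, so (R2) gives
$$\rr_k(\nu,\{d_g\})\le2\rr_k(\mu,\Gg_\pi)+\sum_a\|d_{g_a}\|_{L^2(\nu)} .$$
By (R4) the left side tends to $0$. By (R1), $\E\sup_g|\bG_kd_g|\to0$ and
$$\E\sup_g\nu_k|d_g|\le\sup_g\nu|d_g|+4k^{-1/2}\rr_k(\nu,\{d_g\})\to0 .$$
The remaining $L^4$-bound is (R3).
\end{proof}

Let $Q^*$ be defined by \eqref{eq:Q} with $\bar f$ in place of $\hat f$. For all $v$,
$$|Q(t,v)-Q^*(t,v)|\le\Delta(t):=\sqrt m\sup_{f\in\Ff}|(\nu_t-\nu_{S^1})(\hat f-\bar f)|+\sup_{f\in\Ff\cup\Cc}\nu_t|\hat f-\bar f| .$$
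If $t$ has law $\nu^m$ and is independent of $S^0,S^1$, then by Lemma \ref{lem:pilot} $\Delta(t)$ is bounded in $L^4$ and tends to $0$ in $L^1$.

\begin{lemma}\label{lem:tilt}
For such $t$, the variable $Q^*(t,v(t))$ is bounded in $L^4$ and tends to $0$ in $L^1$.
\end{lemma}

\begin{proof}
By \eqref{eq:min}, for every $v\in\Pp(\Yy)^m$,
\begin{equation}\label{eq:compare}
Q^*(t,v(t))\le Q^*(t,v)+2\Delta(t)+1/m .
\end{equation}
Put $\xi_N(f)=\sqrt N\,\mu_{S^1}\phi_f$. By (R2) and (R4), the class $\{\phi_f:f\in\Ff\}$ is $\mu$-Donsker. Hence $\xi_N$ converges in law in $\ell^\infty(\Ff)$ to the tight Gaussian element $W=W_\mu$, and $\|\xi_N\|_\infty$ is bounded in $L^4$ by (R3). The choice $v_i=\mu_{\Yy|\Xx}(t_i)$ gives $Q^*(t,v)\le\|\xi_N\|_\infty$. This proves boundedness in $L^4$.

To obtain convergence to $0$, we absorb $\xi_N$ into a small perturbation of the supervisor. Enumerate $\Ff=\{f_1,f_2,\dots\}$, with repetitions if it is finite, and set
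$$\Ss_p:=\Big\{\sum_{j\le p}a_j\phi_{f_j}:|a_j|\le p\Big\},\qquad V_p:=\{f\mapsto\mu(fs):s\in\Ss_p\}\subset\ell^\infty(\Ff).$$
Since $W$ is Gaussian, its conditional expectation given $W(f_1),\dots,W(f_r)$ is a random linear combination of the functions
$$f\mapsto\E\,W(f)W(f_j)=\mu(f\phi_{f_j}),\qquad j\le r.$$
So it lies in $\bigcup_pV_p$. Since $W$ is tight, it is an integrable random element of a separable Banach space, and these conditional expectations converge to $W$ in norm almost surely. The sets $V_p$ increase and contain $0$, so dominated convergence gives $\E\dist(W,V_p)\to0$. The function $\dist(\cdot,V_p)$ is continuous and bounded by the norm. Therefore
\begin{equation}\label{eq:dist}
\lim_{p\to\infty}\lim_{N\to\infty}\E\dist(\xi_N,V_p)=0 .
\end{equation}

Fix $p$. Every $s\in\Ss_p$ satisfies $\bar s=0$ and $|s|\le2p^2$. So for $\sqrt N\ge2p^2$,
$$v_i^s:=\big(1+N^{-1/2}s(t_i,\cdot)\big)\,\mu_{\Yy|\Xx}(t_i)$$
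is a probability measure, and $v^s_if(t_i)-\bar f(t_i)=N^{-1/2}\,\overline{fs}(t_i)$. Since $m\le N$ and $\nu(\overline{fs})=\mu(fs)$,
$$\inf_{s\in\Ss_p}Q^*(t,v^s)\le\dist(\xi_N,V_p)+p\sum_{j\le p}\sup_{f\in\Ff}\big|(\nu_t-\nu)\overline{f\phi_{f_j}}\big|+\frac{2p^2}{\sqrt N}.$$
By (R1) and (R2), the middle term has expectation at most $4p^2B/\sqrt m$. Insert this bound in \eqref{eq:compare}, let $N\to\infty$, then let $p\to\infty$ and use \eqref{eq:dist}.
\end{proof}

The next lemma is the only place where uniformity on tight sets is used. The supremum over an empty set is $0$.

\begin{lemma}\label{lem:local}
For every $\eps>0$ there are $\gamma>0$ and $k_0$ such that, for all $k\ge k_0$ and every $g:\Xx\leadsto\Yy$ with $\sup_{c\in\Cc}\nu|gc-\bar c|\le\gamma$, the empirical process of $\nu$ satisfies
$$\E\sup\big\{|\bG_k(gf-\bar f)|:\ f\in\Ff,\ \nu|gf-\bar f|\le\gamma\big\}\le\eps .$$
\end{lemma}

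\begin{proof}
Otherwise, for each $j$ the inequality fails with $\gamma=1/j$ for some $k_j\ge j$ and some admissible $g_j$. The measures $\rho_j=(\Gamma_{g_j})_*\nu$ have $\Xx$-marginal $\nu$, and their $\Yy$-marginals converge weakly to that of $\mu$. Hence $\Kk=\{\mu,\rho_1,\rho_2,\dots\}$ is tight.

Apply Definition \ref{def:cd} to $\Kk$ and $\eps/5$. Let $\pi$ be the common refinement of the partitions for $\rho_j$ and for $\mu$. It has at most $D^2$ cells. By (R1) and (R2), for large $j$,
$$\E\sup_{u\in\Ff_\pi}|\bG_{k_j}(g_ju-\bar u)|\le2\rr_{k_j}(\rho_j,\Ff_\pi)+2\rr_{k_j}(\mu,\Ff_\pi)\le4\eps/5 .$$
In each cell that contains an $f$ with $\nu|g_jf-\bar f|\le1/j$, choose one such $f$. It satisfies $\E|\bG_{k_j}(g_jf-\bar f)|\le\sqrt{2/j}$. The expectation in the lemma is therefore at most $4\eps/5+D^2\sqrt{2/j}$. For large $j$ this is a contradiction.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
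For $|U|=m-1$, the complement $U^c$ has $m$ elements. Let $\nu_{U^c}$ be the empirical measure of the corresponding inputs, and put
$$r^U_f:=h_Uf-\bar f,\qquad \bG^U:=\sqrt m\,(\nu_{U^c}-\nu).$$
Conditionally on $(S^0,S^1,x_U)$, the morphism $h_U$ is fixed and $\bG^U$ is the empirical process of $m$ independent points. By (R2), $\rr_m(\nu,\{r_f^U:f\in\Ff\})\le2B$. Let $M_U:=\sup_{f\in\Ff}|\bG^Ur_f^U|$. By (R1) and (R3), the following bounds hold both conditionally and unconditionally:
\begin{equation}\label{eq:M}
\E M_U\le4B,\qquad(\E M_U^4)^{1/4}\le4B+4,\qquad\E\sup_{f\in\Ff}\big|\bG^U|r_f^U|\big|\le8B .
\end{equation}

\emph{Double counting.} The map $(U,i)\mapsto(T,i)=(U\cup\{i\},i)$ is a bijection from the pairs with $|U|=m-1$, $i\notin U$, to the pairs with $|T|=m$, $i\in T$. By the symmetry of $q$, $h_U(x_i)$ is the component of $v(x_T)$ that belongs to $x_i$. Put
$$\Theta:=\avg_{|T|=m}Q^*(x_T,v(x_T)).$$
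A supremum of averages is at most the average of the suprema, so
\begin{align}
\sqrt m\,\sup_{f\in\Ff}\Big|\avg_U\nu_{U^c}r^U_f-\mu_{S^1}\phi_f\Big|&\le\Theta,\label{eq:A}\\
\sup_{f\in\Ff\cup\Cc}\ \avg_U\nu_{U^c}|r^U_f|&\le\Theta.\label{eq:B}
\end{align}
By Lemma \ref{lem:tilt}, $\Theta$ is bounded in $L^4$ and $\E\Theta\to0$. Since $((\Gamma_h)_*\nu-\mu)f=\avg_U\nu r_f^U$, inequality \eqref{eq:A} yields
\begin{equation}\label{eq:rem}
\sqrt m\,\sup_{f\in\Ff}\big|((\Gamma_h)_*\nu-\mu)f-\mu_{S^1}\phi_f\big|\le\Theta+\Xi,
\end{equation}
where $\Xi:=\sup_{f\in\Ff}|\avg_U\bG^Ur^U_f|$. By \eqref{eq:M}, $\Xi$ is bounded in $L^4$. We show that $\E\Xi\to0$.

\emph{Localization.} We do not know that any single $h_U$ is accurate for all $f$ at once. What \eqref{eq:B} gives is that, for each $f$, most of the $h_U$ are accurate. Indeed, by \eqref{eq:B} and \eqref{eq:M},
\begin{equation}\label{eq:beta}
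\beta:=\sup_{f\in\Ff}\ \avg_U\nu|r^U_f|\qquad\text{satisfies}\qquad\E\beta\le\E\Theta+\frac{8B}{\sqrt m}\to0 .
\end{equation}
For $c\in\Cc$, the number $\E\,\nu|r_c^U|=\E\,\nu_{U^c}|r_c^U|$ does not depend on $U$. By \eqref{eq:B} it is at most $\E\Theta$. Therefore
\begin{equation}\label{eq:C}
\E\sup_{c\in\Cc}\nu|r^U_c|\le\sum_{j\ge1}\min\{\E\Theta,2^{1-j}\}\to0 .
\end{equation}

Fix $\eps>0$, take $\gamma$ from Lemma \ref{lem:local}, and let
$$\omega_U:=\sup\{|\bG^Ur^U_f|:\ f\in\Ff,\ \nu|r^U_f|\le\gamma\}.$$
Apply that lemma conditionally, with $g=h_U$. Where its hypothesis fails, use $\omega_U\le M_U$. For large $m$ this gives
$$\E\,\omega_U\le\eps+4B\,\bP\Big\{\sup_{c\in\Cc}\nu|r^U_c|>\gamma\Big\}=\eps+o(1),$$
by \eqref{eq:C}. For every $f\in\Ff$ and every $U$,
$$|\bG^Ur^U_f|\le\omega_U+M_U\big(\nu|r^U_f|/\gamma\big)^{1/2}.$$
Average over $U$, and apply the Cauchy--Schwarz inequality before taking the supremum over $f$:
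$$\Xi\le\avg_U\omega_U+\Big(\avg_UM_U^2\Big)^{1/2}(\beta/\gamma)^{1/2}.$$
Hence $\E\Xi\le\eps+o(1)+(4B+4)(\E\beta/\gamma)^{1/2}$. By \eqref{eq:beta}, and since $\eps$ is arbitrary, $\E\Xi\to0$.

\emph{Conclusion.} The right side of \eqref{eq:rem} is bounded in $L^4$ and tends to $0$ in $L^1$, hence also in $L^3$. Average over the three rotations. The linear terms add up to $(3N)^{-1}\sum_{i\le3N}\phi_f(z_i)$. As $n-3N\le5$, this differs from $n^{-1}\sum_{i\le n}\phi_f(z_i)$ by $O(1/n)$, uniformly in $f$. Since $n/m$ is bounded, \eqref{eq:lin} holds in $L^3$. The linear term of \eqref{eq:lin} converges in law to $W_\mu$ and its norm is bounded in $L^4$. This proves (1).

By \eqref{eq:C} and convexity, $\E\,\nu|A_\Ff(S_n)c-\bar c|\to0$ for every $c\in\Cc$. Since $\Cc$ determines weak convergence, (2) follows.
\end{proof}

\subsection{Applications}
In \cite{Le} kernels give two correct loss functions. One is the distance $R^K(h,\mu)=\|(\Gamma_h)_*\mu_\Xx-\mu\|_K$ between mean embeddings of joint laws. The other is the instantaneous loss $L^{K_\Yy}(x,y,h)=\|h(x)-\delta_y\|^2_{K_\Yy}$. The second determines the optimal constant for the first.

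\begin{corollary}\label{cor:kernel}
Let $K$ be a bounded continuous PDS kernel on $\Xx\times\Yy$. There is a learning algorithm $A$ that is efficient at every $\mu\in\Pp(\Xx\times\Yy)$ with respect to the unit ball of $\Hh(K)$, and
$$\lim_{n\to\infty}n\,\E\,R^K(A(S_n),\mu)^2=\int\big\|\delta_x\otimes(\delta_y-\mu_{\Yy|\Xx}(x))\big\|_K^2\,d\mu(x,y).$$
If $K=K_\Xx\otimes K_\Yy$ with $K_\Xx(x,x)\equiv1$, as for Gaussian kernels, then
$$\lim_{n\to\infty}n\,\E\,R^K(A(S_n),\mu)^2=\min_{h:\Xx\leadsto\Yy}\int L^{K_\Yy}(x,y,h)\,d\mu(x,y).$$
\end{corollary}

\begin{proof}
Rescale $K$, and apply Theorem \ref{thm:main} to Example \ref{ex:cd}(2). The linear term in \eqref{eq:lin} is a normalized sum of independent centered vectors of $\Hh(K)$, so its mean square norm is the first integral. For a product kernel the integrand equals $L^{K_\Yy}(x,y,\mu_{\Yy|\Xx})$. Finally, $\mu_{\Yy|\Xx}$ minimizes the expectation of $L^{K_\Yy}$ \cite[Theorem 4.6]{Le}.
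\end{proof}

The second application is a plug-in property, in the sense of \cite{BR}, for conditional distributions. Let $\Gg$ be a class of Borel functions $\Yy\to[-1,1]$, and put
$$\ell(h,h'):=\int\|h(x)-h'(x)\|_\Gg\,d\mu_\Xx(x).$$
For instance, $\|\cdot\|_\Gg$ may be the total variation norm or a kernel norm.

\begin{corollary}\label{cor:plug}
Let $A_0$ be a Borel learning algorithm and let $\sqrt n\,a_n\to\infty$. There is an algorithm $A$ with the following property. Suppose that $\Ff$ is compactly Donsker over $\mu_\Xx$ and that, with $N$ as in Subsection \ref{subs:alg},
$$\E\big(a_n^{-1}\ell(A_0(S_N),\mu_{\Yy|\Xx})-1\big)_+\to0 .$$
Then $A$ is efficient at $\mu$, and $\E\,\ell(A(S_n),\mu_{\Yy|\Xx})\le(2+o(1))\,a_n$.
\end{corollary}

\begin{proof}
Let $h_0=A_0(S^0)$. Add to both $Q$ and $Q^*$ the convex symmetric term
$$\Big(\frac1{ma_n}\sum_{i=1}^m\|v_i-h_0(t_i)\|_\Gg-1\Big)_+ .$$
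At the candidates $v^s$, $s\in\Ss_p$, this term is at most
$$\big(a_n^{-1}\ell(h_0,\mu_{\Yy|\Xx})-1\big)_++a_n^{-1}\Big(\big|(\nu_t-\nu)\|h_0-\mu_{\Yy|\Xx}\|_\Gg\big|+2p^2N^{-1/2}\Big).$$
Its expectation tends to $0$, because the last bracket has expectation $O(n^{-1/2})$. So $\E\Theta\to0$ still holds, and the proof of Theorem \ref{thm:main} gives \eqref{eq:lin} in $L^1$. Convexity and double counting give
$$\E\,\ell(h,h_0)\le\E\avg_U\nu_{U^c}\|h_U-h_0\|_\Gg\le a_n(1+\E\Theta).$$
Now use the triangle inequality and average over the rotations.
\end{proof}

\section{Countable label spaces}\label{sec:count}
In this section $\Yy$ is countable and discrete. We show that the hypothesis of Theorem \ref{thm:main} then reduces to an ordinary Donsker condition on $\Pp_\nu$, which is also necessary. We then show that it cannot be replaced by a Donsker condition at $\mu$ alone.

\subsection{A characterization of efficient learnability}
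Subtracting a function of $x$ from a test $f$ changes neither $E_nf$ nor $\phi_f$. So fix $y_0\in\Yy$ and let
$$\Ff^0:=\big\{\tfrac12\big(f(x,y)-f(x,y_0)\big):f\in\Ff\big\}.$$
Efficiency with respect to $\Ff$ and with respect to $\Ff^0$ are the same property.

\begin{theorem}\label{thm:count}
For every $\nu\in\Pp(\Xx)$ the following are equivalent.

(a) $\Ff^0$ is $\rho$-Donsker for every $\rho\in\Pp_\nu$.

(b) The algorithm $A_{\Ff^0}$, which does not depend on $\nu$, is efficient at every $\mu\in\Pp_\nu$.

(c) Some algorithm, which may depend on $\nu$, is efficient at every $\mu\in\Pp_\nu$.

In particular, an algorithm that is efficient at every $\mu$ exists if and only if $\Ff^0$ is a universal Donsker class.
\end{theorem}

\begin{remark}
For finite $\Yy$, Lemma \ref{lem:dom}(1) reduces (a) to a single measure, the product of $\nu$ and the uniform distribution. For binary labels and tests $f(x,y)=y\,g(x)$, $g\in\Gg$, condition (a) says exactly that $\Gg$ is $\nu$-Donsker.
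\end{remark}

\begin{lemma}\label{lem:small}
Assume (a). Let $\kappa(\delta)$ be the supremum of $\rr_k(\sigma,\Ff^0)$ over all $k$ and all measures $\sigma$ with $\sigma_\Xx\le\nu$ and $\sigma(\Zz)\le\delta$. Then $\kappa(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
We use the trivial bound $\rr_k(\sigma,\Ff^0)\le\sqrt k\,\sigma(\Zz)$. Suppose that $\kappa(\delta)>c>0$ for all $\delta>0$. Choose recursively $k_j$ and measures $\sigma_j$, with $(\sigma_j)_\Xx\le\nu$ and masses $\delta_j\to0$, such that
$$\rr_{k_j}(\sigma_j,\Ff^0)>c,\qquad\sum_{l>j}\delta_l\le\frac c{2\sqrt{k_j}} .$$
The trivial bound shows that $k_j\to\infty$.

Let $p_j=d(\sigma_j)_\Xx/d\nu\le1$ and $\Xx_j=\{x:\sum_{l>j}p_l(x)\le1\}$. Let $\sigma_j'$ be the restriction of $\sigma_j$ to $\Xx_j\times\Yy$. By Markov's inequality, $\sigma_j-\sigma'_j$ has mass at most $c/(2\sqrt{k_j})$. Hence $\rr_{k_j}(\sigma_j',\Ff^0)>c/2$. Considering the least $j$ with $x\in\Xx_j$, we see that $\sum_jp_j1_{\Xx_j}\le2$. So $\frac12\sum_j\sigma'_j$ has $\Xx$-marginal at most $\nu$, and there is a $\lambda\in\Pp_\nu$ with $\sigma_j'\le2\lambda$ for all $j$.

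For a partition $\pi$ of $\Ff^0$ with $D$ cells, Lemma \ref{lem:dom}(1) now gives
$$c/2<\rr_{k_j}(\sigma'_j,\Ff^0)\le2\sqrt2\,\rr_{2k_j}(\lambda,\Ff^0_\pi)+D\sqrt{\delta_j}.$$
Since $\Ff^0$ is $\lambda$-Donsker, this contradicts (R4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
(a)$\Rightarrow$(b). By Theorem \ref{thm:main}, it suffices to show that $\Ff^0$ is compactly Donsker over $\nu$. Let $\Kk\subset\Pp_\nu$ be tight and let $\eps>0$. Choose $\delta$ with $\kappa(\delta)\le\eps/4$. Then choose a finite set $\Yy_0$, of size $M\ge1$, such that every $\rho\in\Kk$ has mass at most $\delta$ outside $\Xx\times\Yy_0$. Let $\lambda$ be the product of $\nu$ and the uniform distribution on $\Yy_0$. The restriction of $\rho$ to $\Xx\times\Yy_0$ is at most $M\lambda$. So for every partition $\pi$,
$$\rr_k(\rho,\Ff^0_\pi)\le2\sqrt M\,\rr_{Mk}(\lambda,\Ff^0_\pi)+2\kappa(\delta).$$
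By (R4) for $\lambda$, one finite partition makes the right side at most $\eps$ for all large $k$.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $\rho\in\Pp_\nu$, and form the functions $\phi_f$ for $\mu=\frac12(\rho+\nu\otimes\delta_{y_0})\in\Pp_\nu$. By Definition \ref{def:eff} and Slutsky's lemma, $\{\phi_f\}$ is $\mu$-Donsker. By Lemma \ref{lem:dom}(1), it is Donsker for $\rho$ and for $\nu\otimes\delta_{y_0}$. The latter means that $\{\phi_f(\cdot,y_0)\}$ is $\nu$-Donsker. Since $f(x,y)-f(x,y_0)=\phi_f(x,y)-\phi_f(x,y_0)$, a common refinement of two partitions in (R4) shows that $\Ff^0$ is $\rho$-Donsker.
\end{proof}

\subsection{The Donsker property at one measure does not suffice}

\begin{theorem}\label{thm:slow}
There are countable sets $\Xx,\Yy$ and a countable class $\Ff$ of indicator functions with the following property. For every learning algorithm $A$ and every positive sequence $a_n\to0$ there is a $\mu\in\Pp(\Xx\times\Yy)$ such that

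(1) $\Ff$ is $\mu$-Donsker, and $\E\|\mu_{S_n}-\mu\|_\Ff\le n^{-1/2}$ for all $n$;

(2) $\bP\{R^\Ff(A(S_n),\mu)\ge a_n\}\ge1/10$ for infinitely many $n$.
\end{theorem}

\begin{proof}
The task will be to predict a column of a matrix from the row with the same index. Let $\Yy$ be the set of finitely supported sequences of nonnegative integers, and let $\Xx=\N^+\times\Yy$. Let $M$ be an $N\times N$ matrix with entries in $\{1,\dots,2N\}$. Pad its rows and columns with zeros, and for $j\le N$ put
$$x_j(M):=(j,M_{j\bullet}),\qquad z_j(M):=(x_j(M),M_{\bullet j}).$$
Note that $x_j(M)$ determines $N$. For $J\subset\{1,\dots,N\}$ let
$$G(M,J):=\{(x_j(M),y):\ j\in J,\ y_k\ne M_{kj}\text{ for all }k\in J\setminus\{j\}\}.$$
Let $\Ff$ consist of the indicators of all these sets.

For any matrix $M'$, the set $G(M,J)$ contains at most one of the points $z_j(M')$. Indeed, suppose that it contains $z_j(M')$ and $z_k(M')$ with $j\neq k$. Then $j,k\in J$. Membership of $z_k(M')$ forces the $k$-th rows of $M$ and $M'$ to agree. Membership of $z_j(M')$ forces $M'_{kj}\ne M_{kj}$, a contradiction. Moreover, if $|J|\ge2$, then $G(M,J)$ contains none of the points $z_j(M)$.

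Choose $2\le n_1<n_2<\cdots$ with $a_{n_l}\le2^{-l}/10$, and let $N_l=2n_l$. Given matrices $M^l$ of size $N_l$, define
$$\mu:=\sum_{l\ge1}\frac{2^{-l}}{N_l}\sum_{j=1}^{N_l}\delta_{z_j(M^l)} .$$
Each set $G(M,J)$ contains at most one point of the support of $\mu$. So on this support $\Ff$ is a VC class, and $\|\mu_{S_n}-\mu\|_\Ff^2\le\sum_z(\mu_{S_n}\{z\}-\mu\{z\})^2$. This proves (1) for every choice of the matrices.

Now let all entries of all the matrices be independent and uniform. Generate $S_{n_l}$ by drawing the indices of its points independently of the entries. Let $J$ be the set of those $j\le N_l$ for which $z_j(M^l)$ was not drawn, so that $|J|\ge N_l/2\ge2$. Put $h=A(S_{n_l})$ and
$$\zeta_l:=2^l\,\big((\Gamma_h)_*\mu_\Xx\big)\big(G(M^l,J)\big)\in[0,1].$$
Since $\mu(G(M^l,J))=0$, we have $R^\Ff(h,\mu)\ge2^{-l}\zeta_l$.

The sample reveals only rows and columns of $M^l$ whose index lies outside $J$. For $j\in J$, the input $x_j(M^l)$ reveals in addition only row $j$. Given this information, the entries $M^l_{kj}$, $k\in J\setminus\{j\}$, are still uniform on $2N_l$ values. A label $y$ drawn from $h(x_j(M^l))$ therefore satisfies $y_k=M^l_{kj}$ for some such $k$ with probability at most $1/2$. It follows that $\E\zeta_l\ge1/4$.

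By the reverse Fatou lemma, there is one choice of the matrices for which the expectation of $\zeta_l$ over the sample exceeds $1/5$ for infinitely many $l$. For these $l$ we have $\bP\{\zeta_l\ge1/10\}\ge1/10$. This proves (2).
\end{proof}

\section{Discussion of results}\label{sec:disc}

(1) The generative model of \cite{Le} contains the estimation of a probability measure as the case where $\Xx$ is a point. Theorem \ref{thm:main} extends the central limit theorem and the efficiency theory of that case to arbitrary Polish input spaces. To first order, the learner pays only for the noise in the labels.

(2) For convergence of the kernel loss, the assumptions of compactness, full support and Lipschitz continuity in \cite[Theorem 6.5]{Le} can all be dropped when arbitrary probabilistic morphisms are admitted as predictors. We do not claim the convergence in the uniform metric which that theorem also provides. Our limits are taken for each fixed $\mu$ and are not claimed to be uniform in $\mu$.

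(3) Theorem \ref{thm:slow} shows where supervised learning differs from measure estimation. The empirical measure stays in the support of $\mu$. A predictor has to label unseen inputs, so it is exposed to the behavior of the tests outside that support.

(4) Two questions remain open. Does Theorem \ref{thm:count} hold for uncountable $\Yy$? For finite $\Yy$, is there an algorithm that is efficient at every $\mu$ for which $\Ff$ is $\mu$-Donsker?

\end{document}
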